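# Near-Minimal Real Diagonal Realization of Multivariable Linear Systems in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-order system identification asks for the fewest states that fit the data within a tolerance. We give approximation algorithms for this problem over real diagonal models with any number of inputs and outputs. The data are $T$ Markov parameters of size $n_y\times n_u$, extended by zero, and the error is measured in the $H^2$ norm. Let $p=\min(n_y,n_u)$. Let $n$ be the least order of a stable system with real spectrum, Jordan blocks allowed, whose error is at most $\varepsilon$. In randomized polynomial time, counted in exact real arithmetic, we find a real diagonal model with (i) at most $4n$ states and error $\mathrm{poly}(p,T)\,\varepsilon$, or (ii) $O(n\log^2T\,(\log(pT)+1/\eta))$ states and squared error at most $(1+\eta)\varepsilon^2$. These bounds do not depend on pole separation, residue size, spectral radius or signal-to-noise ratio. The first result reduces the multivariable problem to a linear program for one determinant. The second uses a polar certificate that detects whole Jordan chains. Under sub-Gaussian noise, the same certificate gives the parametric error rate with a real diagonal model of nearly the true order, up to logarithms and truncation bias.

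**Keywords:** System identification, minimal realization, diagonal state-space models, approximation algorithms.

## 1. Introduction

Consider the linear time-invariant system

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+\zeta_t,\tag{LS}$$

with $n_u$ inputs, $n_y$ outputs and unknown state dimension. Tadipatri, Haeffele, Agterberg, Ziemann and Vidal (2025) pose the problem of minimizing this dimension subject to a least-squares constraint. For real diagonal $A$ they replace the dimension by an atomic norm. They certify optimality for that surrogate with a *polar*, the largest correlation between the residual and one real mode. Their error bound is stated in terms of the order of the computed solution. This leaves the motivating question open: can one efficiently find a real diagonal model whose order is provably close to the minimum?

There are two obstacles.

**(i) Real poles cannot be found one at a time.** A residual can be exponentially close to orthogonal to every real mode and still be fitted exactly by a small real-pole system. Classical model reduction avoids this difficulty by allowing complex poles.

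**(ii) Each state has a direction as well as a pole.** Choosing one denominator for all entries of the transfer matrix can multiply the number of states by $\min(n_y,n_u)$. Avoiding this loss requires finding the directions, although the data may barely determine them.

We overcome both obstacles for $H^2$ approximation of a finite impulse response.

**Contributions.**

1. **Order within a factor of four.** Theorem 1 returns a real diagonal model with at most four times the minimal number of states, and relaxes the tolerance by a polynomial factor. The proof shows that once the poles satisfy one scalar inequality, the directions can be chosen at random.
2. **Nearly exact tolerance.** Theorem 2 meets the squared tolerance within $1+\eta$. For fixed $\eta$, its order is within a polylogarithmic factor of the minimum.
3. **A certificate for the order-constrained problem.** Propositions 1 and 2 give a polar that bounds the gap to *every* stable real-spectrum model of order $n$. Whenever it is large, it supplies a descent step.
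4. **Statistical error rates in the true order.** Theorem 3 bounds both the error and the returned order in terms of the unknown true order. The true system must be stable with real spectrum, but need not be diagonalizable.

**Organization.** In §2 we formulate the problem. In §3 we state the certificates and the two main theorems, and in §4 the statistical guarantee. We conclude in §5. Proofs and further related work are in the Appendix.

**Notation.** We identify a matrix sequence $(G_t)_{t\ge0}$ with $G(z)=\sum_tG_tz^t$ and put $\|G\|^2=\sum_t\|G_t\|_F^2$. The spectral norm is $\|\cdot\|_{\rm op}$ and the Euclidean norm is $|\cdot|$. We write $dm$ for area measure on the unit disc $\mathbb D$, normalized to mass one, and $\operatorname{avg}$ for the mean over the unit circle. The shift is $S$, and $P_+$ projects onto nonnegative powers of $z$. For $a\in(-1,1)$,

$$b_a(z)=\frac{z-a}{1-az},\qquad k_a(z)=\frac{\sqrt{1-a^2}}{1-az}.$$

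Constants $c_0,c_1,\dots$ and those hidden in $\lesssim$ are absolute.

## 2. Problem Formulation

The data are real $n_y\times n_u$ matrices $H_0,\dots,H_{T-1}$, and $H(z)=\sum_{t<T}H_tz^t$. After transposing if necessary, assume $p:=n_y\le n_u$. Put

$$d=pT,\qquad \ell=1+\ln T.$$

Let $\mathcal S_n$ be the set of systems $G(z)=C(I-zA)^{-1}B$ with real matrices, at most $n$ states, and all eigenvalues of $A$ in $(-1,1)$. Such a system is *real diagonal* if $A$ is diagonal. For $\varepsilon>0$, the minimal order is

$$n(\varepsilon)=\min\{n:\ \|H-G\|\le\varepsilon\text{ for some }G\in\mathcal S_n\}.\tag{P}$$

Since $H\in\mathcal S_d$, we have $n(\varepsilon)\le d$. Program (P) is the minimal-order program of Tadipatri et al. for impulse experiments, with real poles and with the response after time $T$ taken to be zero. The tail of $G$ therefore counts as error.

**Model spaces.** A *model space* is a finite-dimensional $S^*$-invariant subspace $K\subset H^2(\mathbb C^p)$. Its *poles* are the eigenvalues of $S^*|_K$. It is *admissible* if its poles are real and it is closed under conjugation of coefficients. The orthogonal projection $P_K$ acts on matrices column by column. We use three standard facts (Potapov, 1955; Ball et al., 1990).

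- **(M1)** A model space with real poles $a_1,\dots,a_r$ equals $K_\Theta:=H^2\ominus\Theta H^2$, where $\Theta=\Theta_1\cdots\Theta_r$ and $\Theta_j=I+(b_{a_j}-1)v_jv_j^*$. The $v_j$ are unit vectors, real if the space is admissible. The functions $\Theta_1\cdots\Theta_{j-1}v_jk_{a_j}$ form an orthonormal basis, and $\det\Theta=\prod_jb_{a_j}$.
- **(M2)** We have $K_{\Theta\Theta'}=K_\Theta\oplus\Theta K_{\Theta'}$. Every admissible space containing an admissible $K_\Theta$ has this form with $K_{\Theta'}$ admissible. Moreover, $H-P_{K_\Theta}H=\Theta E$, where the *deflated residual* $E=P_+(\Theta^*H)$ is a polynomial of degree below $T$.
- **(M3)** A real $G$ belongs to $\mathcal S_n$ exactly when its columns lie in an admissible space of dimension at most $n$.

An arbitrarily small perturbation makes the $a_j$ in (M1) distinct and changes $\Theta$ arbitrarily little in the supremum norm. The projection of $H$ then has a real diagonal realization with $r$ states. It therefore suffices to construct admissible spaces, and we leave this last step implicit.

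**Cost model.** We count exact real arithmetic operations and comparisons. Elementary functions, eigenvalue and singular value decompositions, and Gaussian sampling are primitives.

## 3. Optimality certificates and order guarantees

For a matrix polynomial $E$, define

$$\pi_a(E)=\int_{\mathbb D}\|E(z)\|_{\rm op}^2\,|k_a(z)|^2\,dm(z),\qquad \mathsf{Polar}(E)=\sup_{-1<a<1}\pi_a(E).$$

**Proposition 1 (certificate).** *Let $E$ be a real matrix polynomial of degree below $T$. Every admissible space $K'$ satisfies*

$$\|P_{K'}E\|^2\le \ell\,\dim(K')\,\mathsf{Polar}(E).\tag{1}$$

*If $E$ is the deflated residual of an admissible space $K$, then for all $n$ and all $G\in\mathcal S_n$,*

$$\|H-P_KH\|^2\le\|H-G\|^2+n\ell\,\mathsf{Polar}(E).\tag{2}$$

**Proposition 2 (descent).** *Given such an $E$, a deterministic polynomial-time algorithm finds a nonzero admissible space $K'$, all of whose poles are equal, with*

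$$\frac{\|P_{K'}E\|^2}{\dim K'}\ge\frac{\mathsf{Polar}(E)}{2048\,\ell}.\tag{3}$$

We call the left side of (3) the *gain per state*. **Chain pursuit** repeats the following step: compute the deflated residual of $K_\Theta$, obtain $K'=K_{\Theta'}$ from Proposition 2, and replace $\Theta$ by $\Theta\Theta'$. By (M2), each step lowers the squared error by exactly $\|P_{K'}E\|^2$.

**Remarks.** A single-mode polar cannot play this role. The polynomial $E=z^k(1-z^2)^k$ has norm at least one and lies in $\mathcal S_{3k+1}$. Yet its correlation with the mode $(a^t)_{t\geq 0}$ is $|E(a)|\le0.39^k$ for every $a\in(-1,1)$. The polar above examines the residual at complex points, although every pole it proposes is real.

**Theorem 1.** *Given $H$ and $\varepsilon>0$, a randomized algorithm returns, with probability at least $1/2$, a real diagonal $G$ with*

$$\text{at most }4\,n(\varepsilon)\text{ states}\qquad\text{and}\qquad\|H-G\|\le(2pT)^{c_0}\,\varepsilon.$$

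*For $p=1$, it uses at most $2n(\varepsilon)$ states. Its cost is polynomial in $T$, $n_y$, $n_u$ and $\ln(2+\|H\|/\varepsilon)$.*

**Theorem 2.** *Given also $\eta\in(0,1]$, a randomized algorithm returns a real diagonal $G$ with $\|H-G\|^2\le(1+\eta)\varepsilon^2$. With probability at least $1/2$, its number of states is at most*

$$c_1\,n(\varepsilon)\,\ell^2\Big(\ln(2pT)+\frac1\eta\Big).$$

*Its cost is polynomial in the same quantities and $1/\eta$.*

**Remarks.** Neither algorithm is told $n(\varepsilon)$. Repeating it and keeping the smallest model that meets the error bound makes the failure probability exponentially small. Chain pursuit alone gives a deterministic version of Theorem 2, with $\ln(2+\|H\|/\varepsilon)$ in place of $\ln(2pT)$. Starting it from the output of Theorem 1 removes this dependence on the signal-to-noise ratio.

**Proof Strategy.** For Theorem 1 we build a matrix polynomial $F$ whose multiples are nearly orthogonal to the data. The inner function $\Theta_*$ of any feasible model satisfies $|\det\Theta_*|^2\le e\det(FF^*)$ in $\mathbb D$. After taking logarithms, this is a linear constraint on the counting measure of the poles, and the directions have disappeared. We solve the resulting linear program and round it to $2n(\varepsilon)$ poles. To recover directions, we factor out $p-1$ random combinations of the columns of $F$. One channel remains, and Skoda's division theorem applies to it.

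## 4. Statistical error rates

**Assumption 1.** *The data satisfy $H=G^*+Z+\Xi$. Here $G^*\in\mathcal S_n$ with $n\ge1$, and $Z$ is a deterministic bias that includes truncation. The noise $\Xi$ has degree below $T$, and its vector of coefficients is centered and sub-Gaussian with variance proxy $s^2$.*

**Theorem 3.** *Under Assumption 1, fix $\delta\in(0,1/2)$ and put*

$$\tau=c_2s^2\ell^2\big(n_y+n_u+\ln(\ell/\delta)\big),\qquad \Lambda=\ln\Big(e+\frac{\|G^*\|^2+\|Z\|^2}{\tau}\Big).$$

*Run chain pursuit from $K=\{0\}$, and stop as soon as the proposed step has gain per state below $\tau$. With probability at least $1-\delta$, the estimate $\hat G=P_KH$ and its order $r=\dim K$ satisfy*

$$r\lesssim n\ell^2\Lambda+\frac{\|Z\|^2}{\tau},\qquad \|\hat G-G^*\|^2\lesssim n\ell^2\Lambda\,\tau+\|Z\|^2.$$

*The cost is polynomial in $T$, $n_y$, $n_u$ and $\ln(2+\|H\|^2/\tau)$.*

**Remarks.** Suppose the output noise in (LS) is independent, $\sigma^2$-sub-Gaussian and independent of the inputs. Condition on the inputs, and let $H$ be the least-squares estimate of the first $T$ Markov parameters. Assumption 1 then holds with $s^2=\sigma^2/\lambda_{\min}$, where $\lambda_{\min}$ is the least eigenvalue of the regressor Gram matrix.

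When $\lambda_{\min}$ is of the order of the total sample size $N_{\rm tot}$ and the bias is negligible, the squared error is $\tilde O(\sigma^2n(n_y+n_u)/N_{\rm tot})$. This has the form of the rate stated by Tadipatri et al. Here $n$ is the true order, no bound on the residues is assumed, and real Jordan blocks are covered.

**Comparison with existing works.**

| Method | Poles returned | Number of states | Error |
|---|---|---|---|
| Hankel-norm reduction (Glover, 1984) | complex in general | prescribed | bounded by Hankel singular values |
| Atomic norm (Tadipatri et al., 2025) | real | not compared with the minimum | depends on the true atomic norm |
| Spectral filtering and distillation (Hazan et al., 2017; Galanti et al., 2026) | real | one filter bank per channel | additive |
| Theorem 1 | real | $4n(\varepsilon)$ | $\mathrm{poly}(p,T)\,\varepsilon$ |
| Theorem 2 | real | $n(\varepsilon)\,\mathrm{polylog}(pT)$, for fixed $\eta$ | $\sqrt{1+\eta}\,\varepsilon$ |

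## 5. Conclusions

For $H^2$ approximation of a finite impulse response, the minimal order of a real-pole multivariable model can be approximated in polynomial time once the tolerance is relaxed. Neither conditioning nor a factor $\min(n_y,n_u)$ enters the order.

We do not know whether $O(n)$ states and $O(\varepsilon)$ error can be attained together for general $p$. We have not optimized $c_0$ or analyzed bit complexity. Diagonal realizations may have large residues, as they must when approximating a Jordan block closely. Finite-horizon losses with marginally stable systems or poorly exciting inputs remain to be treated.

# APPENDIX

We prove Propositions 1 and 2 in §A, Theorems 1 and 2 in §B, and Theorem 3 in §C. Related work is discussed in §D.

## A. Proofs for optimality certificates

### A.1 Proof of Proposition 1

Let the columns of $X(z)$ be the orthonormal basis of $K'$ from (M1). Then $\|X(z)\|_F^2\le\sum_j|k_{a_j}(z)|^2$. Also $X(z)=C(I-zA)^{-1}$, where $A$ represents $S^*|_{K'}$, so $\|A\|_{\rm op}\le1$.

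Put $R(z)=\sum_{t<T}z^tA^t$. For $t<T$, the coefficient of $z^t$ in $XR$ is $(t+1)CA^t$. Since $\int|z|^{2t}dm=1/(t+1)$ and $\deg E<T$, every constant matrix $Y$ satisfies

$$\langle XY,E\rangle=\int\operatorname{tr}\big(E^*XRY\big)\,dm.$$

Moreover, $\int\|RY\|_F^2\,dm=\sum_{t<T}\|A^tY\|_F^2/(t+1)\le\ell\|Y\|_F^2$. Cauchy–Schwarz gives

$$|\langle XY,E\rangle|^2\le\ell\,\|Y\|_F^2\sum_j\pi_{a_j}(E).$$

Since $\|XY\|=\|Y\|_F$, this proves (1).

For (2), let $K_*$ be an admissible space of dimension at most $n$ containing the columns of $G$. By (M2), $K+K_*=K\oplus\Theta K_{\Theta'}$ with $K_{\Theta'}$ admissible and of dimension at most $n$. Hence

$$\|H-P_KH\|^2-\|H-G\|^2\le\|P_{K+K_*}H-P_KH\|^2=\|P_{K_{\Theta'}}E\|^2\le n\ell\,\mathsf{Polar}(E).\tag{4}$$

∎

### A.2 Proof of Proposition 2

**Step 1: choosing the pole.** Let $\mathcal G=\{\pm(1-2^{-i}):1\le2^i\le4T^4\}$. Cauchy–Schwarz on the coefficients gives two bounds:

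$$\sup_{\mathbb D}\|E\|_{\rm op}^2\le T^2\pi_0(E),\qquad \int|k_a|^2dm=(1-a^2)\sum_t\frac{a^{2t}}{t+1}\le1.3\sqrt{1-a^2}.\tag{5}$$

Thus $\pi_a\le\pi_0$ when $1-a^2\le1/(2T^4)$. For any other $a$, choose $a'\in\mathcal G$ of the same sign with $1-|a|\le1-|a'|\le2(1-|a|)$. Then $1-a^2\le2(1-a'^2)$ and $|1-a'z|\le2|1-az|$, so $|k_a|^2\le8|k_{a'}|^2$. Therefore

$$\mathsf{Polar}(E)\le8\max_{a\in\mathcal G}\pi_a(E).\tag{6}$$

Fix a maximizer $a\in\mathcal G$. Since $0\in\mathcal G$, we have $\pi_a\ge\pi_0$.

**Step 2: choosing the length.** The map $U_af=k_a\cdot f\circ(-b_a)$ is a real unitary involution of $H^2$. It sends admissible spaces with all poles at $0$ to admissible spaces with all poles at $a$.

Put $M=U_aE$. A change of variables and (5) give

$$\pi_a=\int\|M\|_{\rm op}^2\,dm,\qquad \operatorname{avg}\|M\|_{\rm op}^2=\operatorname{avg}\|E\|_{\rm op}^2\le T^2\pi_a.$$

Let $M^{(k)}=\sum_{t<k}(1-t/k)M_tz^t$ be the Fejér means, and put $e_k=\operatorname{avg}\|M^{(k)}\|_{\rm op}^2$. Positivity of the Fejér kernel gives $e_k\le T^2\pi_a$. For $0\le r<1$, the identity

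$$M(rz)=\sum_{k\ge1}(1-r)^2kr^{k-1}M^{(k)}(z)$$

expresses $M(rz)$ as a convex combination. Apply Jensen's inequality and integrate against $2r\,dr$ to get $\pi_a\le4\sum_ke_k/k^2$. The terms with $k>8T^2$ contribute at most $\pi_a/2$. Since $\sum_{k\le8T^2}1/k\le4\ell$, some $k\le8T^2$ satisfies

$$e_k/k\ge\pi_a/(32\ell).\tag{7}$$

**Step 3: choosing the directions.** For $|\xi|=1$ and $0\le j<k$, put $\xi_j=\xi e^{2\pi ij/k}$. Define

$$\tilde e=\frac1k\sum_j\|M^{(k)}(\xi_j)\|_{\rm op}^2.$$

The mean of $\tilde e$ over $\xi$ is $e_k$. On the circle, $\|M^{(k)}\|_{\rm op}^2\le ke_k$, so Bernstein's inequality bounds the derivative of $M^{(k)}$ by $k\sqrt{ke_k}$. Hence some $100k^2$-th root of unity $\xi$ has $\tilde e\ge\frac34e_k$.

Let $v_j$ be a top left singular vector of $M^{(k)}(\xi_j)$, and put $w_j=M^{(k)}(\xi_j)^*v_j$. The kernels $D_j(z)=\frac1k\sum_{t<k}(z\bar\xi_j)^t$ satisfy, on the circle,

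$$\sum_j|D_j|^2=1,\qquad\operatorname{avg}|D_j|^2=\frac1k,\qquad \operatorname{avg}\big(|D_j|^2M\big)=\frac1kM^{(k)}(\xi_j).$$

Take 4-wise independent random signs $\epsilon_j$ and set

$$v=\sum_j\epsilon_jD_jv_j,\qquad w=\sum_j\epsilon_jD_jw_j,\qquad Y=P_+(vw^*).$$

The columns of $Y$ lie in $K_0=\operatorname{span}\{S^{*i}v:i\geq0\}$. This model space has dimension at most $k$ and all poles at $0$.

The kernel identities give $\mathbb E\langle M,Y\rangle=\tilde e$. Cauchy–Schwarz and the inequality $\mathbb E|\sum\epsilon_jx_j|^4\le3(\sum|x_j|^2)^2$ give

$$\mathbb E\|Y\|^2\le\operatorname{avg}\mathbb E\big[|v|^2|w|^2\big]\le3\tilde e.$$

Now $\|P_{K_0}M\|^2\ge\frac23\operatorname{Re}\langle M,Y\rangle-\frac19\|Y\|^2$, and the right side has mean at least $\tilde e/3$. So some choice of signs gives $\|P_{K_0}M\|^2\ge e_k/4$.

The space $K'=U_a(K_0+\overline{K_0})$ is admissible and has dimension at most $2k$. By (6) and (7), its gain per state is at least $e_k/(8k)\ge\mathsf{Polar}(E)/(2048\ell)$.

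The signs can be drawn from an explicit sample space of size $O(k^2)$ (Alon et al., 1986). The algorithm enumerates $a$, $k$, $\xi$ and the signs, and returns the candidate with the largest gain per state. ∎

### A.3 Counting states

**Lemma A.1.** *Let $J,\tau>0$ and $r_i\geq 0$. If $\Delta_{i-1}-\Delta_i\ge r_i\max(\tau,\Delta_{i-1}/J)$ for $i=1,\dots,m$, then*

$$\sum_ir_i\le J\ln_+\frac{\Delta_0}{J\tau}+J+\frac{(-\Delta_m)_+}{\tau},$$

*where the logarithmic term is zero if $\Delta_0\le J\tau$.*

*Proof.* The function $1/\max(\tau,x/J)$ is nonincreasing, so $r_i$ is at most its integral over $[\Delta_i,\Delta_{i-1}]$. Sum over $i$. ∎

## B. Proofs for order guarantees

If $\|H\|\le\varepsilon$, both algorithms return zero. Otherwise let $n_*=n(\varepsilon)\geq1$. Choose an admissible $K_{\Theta_*}$ of dimension $n_*$ whose residual has norm at most $\varepsilon$. In this section, "poly" denotes a factor bounded by $(2d)^{O(1)}$.

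### B.1 A generator for the approximate annihilators

For $y\in H^2(\mathbb C^p)$, let $\Gamma y$ be the array of inner products of $z^ty$, $0\le t<T$, with the columns of $H$. It depends only on $y_{<T}$, the first $T$ coefficients of $y$. Put

$$\lambda=\sqrt d\,\varepsilon,\qquad\beta=(1+\|H\|^2/\varepsilon^2)^{-1},\qquad q=(T+1)p.$$

**Lemma B.1.** *One can compute a $p\times q$ matrix polynomial $F$ of degree at most $T$ such that $\Phi(z)=F(z)F(z)^*$ has the following properties.*

1. *$\max(\beta,|z|^{2T})I\preceq\Phi(z)\preceq I$ on $\overline{\mathbb D}$. In particular, $\Phi=I$ on the circle.*
2. *If $y\in H^2(\mathbb C^p)$ and $y=Fu$ with $u$ holomorphic in $\mathbb D$, then $\|\Gamma y\|\le\lambda\|u_{<T}\|$.*
3. *$|\det\Theta_*|^2\le e\det\Phi$ in $\mathbb D$.*

*Proof.* Let $X=(I+\Gamma^*\Gamma/\lambda^2)^{-1}$. Then $\beta I\preceq X\preceq I$, and $X$ is the identity on $z^TH^2$.

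Since $\|\Gamma Sy\|\le\|\Gamma y\|$, the operator $X^{-1/2}SX^{1/2}$ is a contraction. Hence $X-SXS^*\succeq0$. This difference is supported on polynomials of degree at most $T$. Write it as a sum of $q$ positive semidefinite operators of rank at most one, and let their defining vectors be the columns of $F$. Telescoping gives $X=M_FM_F^*$, where $M_F$ is multiplication by $F$.

Testing this identity on reproducing kernels proves 1. Statement 2 follows from $\|\Gamma M_F\|^2=\|\Gamma X\Gamma^*\|\le\lambda^2$ and $y\equiv Fu_{<T}\pmod{z^T}$.

For 3, let $y\in\Theta_*H^2$. Each $z^ty$ is orthogonal to $K_{\Theta_*}$, so $\|\Gamma y\|^2\le T\varepsilon^2\|y\|^2$. Thus $\|X^{-1/2}M_{\Theta_*}\|^2\le1+1/p$, which means $M_{\Theta_*}M_{\Theta_*}^*\preceq(1+1/p)X$. Testing on reproducing kernels gives $\Theta_*(z)\Theta_*(z)^*\preceq(1+1/p)\Phi(z)$. Take determinants. ∎

### B.2 Reduction to one channel

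Draw a $q\times(p-1)$ matrix $W$ with independent standard complex Gaussian entries. Define polynomial rows $\nu,f$ and a function $\varphi$ by

$$\nu(z)y=\frac{\det[F(z)W,\ y]}{\sqrt{p!}},\qquad f=\nu F,\qquad\varphi=|f|^2.$$

Then $\deg f\le d$. For $p=1$, we have $\nu=1$, and statements about $W$ are vacuous.

**Lemma B.2.** *There is $\kappa=\mathrm{poly}\geq1$ such that, with probability at least $1/2$,*

$$\kappa^{-1}\det\Phi\le\varphi\le\kappa\det\Phi\ \text{ on }\overline{\mathbb D},\qquad\|W\|_{\rm op}\le\kappa,\qquad\sigma_{\min}(FW)\ge\kappa^{-1}\ \text{ on the circle}.$$

*Proof.* Assume $p\geq 2$. Let $\omega(z)$ be the vector of $p\times p$ minors of $F(z)$, so that $|\omega|^2=\det\Phi$. By Cauchy–Binet, $f=L\omega$ for a linear map $L$ depending only on $W$.

*Upper bound.* The maximal minors of $W$ are orthogonal random variables with second moment $(p-1)!$. Hence $\mathbb E|Lx|^2=|x|^2$ for every $x$. The coefficients of $\omega$ span a space of dimension at most $d+1$. The squared operator norm $Q$ of $L$ on this space therefore has mean at most $d+1$. With probability at least $0.9$, we have $Q\le10(d+1)$. This gives the upper bound, since $\varphi\le Q\det\Phi$.

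*Negative moments.* Put $V(z)=|L\omega(z)|^2/|\omega(z)|^2$. Cancel common factors in $\omega$, so that $V$ and the projective curve $[\omega]$ extend to the Riemann sphere. At each point, $p!\,V$ is the Gram determinant of a $p\times(p-1)$ complex Gaussian matrix. It is thus a product of independent Gamma variables with shapes $2,\dots,p$. Writing $\Gamma(\cdot)$ here for the Gamma function,

$$\mathbb EV^{-3/2}=\prod_{k=2}^p\frac{k^{3/2}\,\Gamma(k-3/2)}{\Gamma(k)}=\prod_{k=2}^p\Big(1+\frac{15}{8k}+O(k^{-2})\Big)\lesssim p^2.\tag{8}$$

If $[\omega]$ is constant, Markov's inequality gives the lower bound with probability $0.9$.

*Uniform lower bound.* Otherwise, let $\mathfrak a$ be the pullback under $[\omega]$ of Fubini–Study area, normalized so that a line has area one. Its total mass is at most $d$. Lelong's inequality states that, for every $z_0$ and $0<s\le1$,

$$\mathfrak a\{z:\sin\angle(\omega(z),\omega(z_0))\le s\}\ge s^2.\tag{9}$$

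To recall why, take $s<1$. On this set, $u=\ln\tan^2\angle$ is subharmonic with a logarithmic pole at $z_0$, and $\mathfrak a=dd^c\ln(1+e^u)$. For regular values of $s$, Stokes' theorem gives mass $s^2\int dd^cu\ge s^2$. The other values follow by approximation from below.

Let $V(z_0)=t^2$. On the set in (9), $\sqrt V\le t+s\sqrt Q$. Taking $s=t/\sqrt Q$ gives

$$\int V^{-3/2}d\mathfrak a\ge\frac1{8tQ}.$$

If $t=0$, letting $s\to0$ shows that the integral is infinite. By (8), the integral is $O(p^2d)$ with probability at least $0.9$. When this and the bound on $Q$ hold, $t\ge1/\mathrm{poly}$ for all $z_0$ simultaneously.

*Conditioning on the circle.* Here the Gram determinant of $FW$ is $p!\,V$. Let $V_j$ be the Gram determinant after deleting column $j$. Its expectation is $p!/2$. It is a sum of squared moduli of polynomials of degree at most $d$, so $\sup V_j\le(d+1)\operatorname{avg}V_j$. With probability at least $0.9$, therefore, $\sum_j\sup V_j\le5p(d+1)p!$. Then

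$$\sigma_{\min}(FW)^{-2}\le\frac{\sum_jV_j}{p!\,V}\le\mathrm{poly}.$$

Finally, $\|W\|_F^2\le10pq$ with probability at least $0.9$. A union bound finishes the proof. ∎

We work on this event from now on. Outside it, the algorithm aborts if any later step is undefined or infeasible, or if the linear program has value above $d$.

### B.3 A linear program for the poles

For $z\in\mathbb D$, let $g(z,a)=-\ln|b_a(z)|^2\ge0$, with $g(z,\pm1)=0$.

**Lemma B.3.** *In polynomial time, one can compute a finitely supported measure $\mu\ge0$ on $[-1,1]$, of mass at most $n_*$, such that*

$$\exp\Big(-\int g(z,a)\,d\mu(a)\Big)\le e^7\kappa\,\varphi(z)\qquad(z\in\mathbb D).\tag{10}$$

*Proof.* If $|z|\ge1-1/(2d)$, then $\kappa\varphi\ge|z|^{2d}\ge1/4$, so (10) is automatic. We discretize the remaining constraints.

*Test points.* Let $\mathcal O$ contain the zeros of all nonzero entries of $f$. There are at most $qd$ of them. Put

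$$\varrho_0=\min(1/d,\ \beta^{p/2}/\kappa),\qquad \varrho(z)=\min\big(1/d,\ \max(\varrho_0,\operatorname{dist}(z,\mathcal O))\big).$$

For $z,z'\in\mathbb D$ with $|z-z'|\le\varrho(z)/(4d)$, we claim that

$$\varphi(z')\le2\varphi(z).\tag{11}$$

If $\operatorname{dist}(z,\mathcal O)\ge\varrho_0$, factorization shows that each entry of $f$ grows in modulus by at most $(1+1/(4d))^d\le e^{1/4}$. Otherwise, use $|f|\ge\sqrt{\beta^p/\kappa}$ and Bernstein's bound $|f'|\le d\sqrt\kappa$ to get $|f(z')|\le\frac54|f(z)|$. This proves (11).

Now take $|z|<1-1/(2d)$. Move it vertically away from the real axis by $h=\varrho(z)/(8d)$, and let $z'$ be any point within $h/(8d)$ of the result. Then $z'\in\mathbb D$, $|\operatorname{Im}z'|\ge7h/8$, and (11) applies. For all $a\in[-1,1]$,

$$|z-a|\le\Big(1+\frac1{7d}\Big)|z'-a|,\qquad|1-az'|\le\Big(1+\frac1{2d}\Big)|1-az|.$$

It follows that

$$g(z,a)\ge g(z',a)-2/d.\tag{12}$$

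A set $\mathcal Z$ of size $\mathrm{poly}\cdot\ln(2/\varrho_0)$ contains such a $z'$ for every $z$. To construct it, cover the disc with a grid of mesh $1/(100d^3)$. For each $r=2^i\varrho_0\le1/d$, $i\geq0$, add a grid of mesh $r/(100d^2)$ within distance $4r$ of $\mathcal O$. Keep the points of $\mathbb D$ with $|\operatorname{Im}z'|\ge\varrho_0/(10d)$.

*Candidate poles.* Let $\mathcal A$ contain $\pm1$ and all $a\in[-1,1]$ for which $d\,g(z',a)$ is an integer for some $z'\in\mathcal Z$. Each level gives a quadratic equation, and $g(z',a)\le2\ln(20d/\varrho_0)$. Hence $\mathcal A$ has polynomial size. Between consecutive candidates, every $g(z',\cdot)$ varies by at most $1/d$.

*The program.* Minimize $\sum_{a\in\mathcal A}\mu_a$ over $\mu\ge0$, subject to

$$\sum_{a\in\mathcal A}\mu_a\,\frac{\lfloor d\,g(z',a)\rfloor}{d}\ \ge\ \Big\lfloor\ln\frac1{\kappa\varphi(z')}\Big\rfloor-3\qquad(z'\in\mathcal Z).$$

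This linear program has rational data of polynomial size. By Lemmas B.1 and B.2, the poles $a_j^*$ of $K_{\Theta_*}$ satisfy

$$\sum_jg(z',a_j^*)\ge\ln\frac1{\kappa\varphi(z')}-1.$$

Moving them to adjacent candidates loses at most $n_*/d\le1$, and rounding the coefficients loses at most one more. So the optimum is at most $n_*$. For an optimal $\mu$, the constraints, (11) and (12) give (10). ∎

### B.4 Rounding

Let $n=\max(1,\lceil\mu([-1,1])\rceil)\le n_*$, and put $\alpha=1+1/(2n)$.

**Lemma B.4.** *One can compute a product $\psi$ of at most $2n$ factors $b_a$, $a\in(-1,1)$, such that*

$$\int|\psi|^2\varphi^{-1-\alpha}\,dm\le\mathrm{poly}.$$

*Proof.* Add mass to $\mu$ until its total is $n$. This preserves (10). Let $a(s)$, $0\le s\le2n+1$, be a nondecreasing quantile function of $(2+1/n)\mu$. Set $\psi=\prod_{j=1}^{2n}b_{a(j)}$, omitting the constant factors with $a(j)=\pm1$.

Fix a nonreal $z\in\mathbb D$. The superlevel sets of $g(z,\cdot)$ are intersections of discs with the real axis, so they are intervals. Hence $s\mapsto g(z,a(s))$ is first nondecreasing and then nonincreasing.

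Set aside the unit cell $I=[i,i+1]$ where the direction changes. Bound the integral over each earlier cell by its right endpoint value, and over each later cell by its left endpoint value. This gives

$$\sum_{j=1}^{2n}g(z,a(j))\ge\Big(2+\frac1n\Big)\int g(z,a)\,d\mu(a)-\int_Ig(z,a(s))\,ds.$$

Let $\gamma=(4n+1)/(4n+2)$, so that $\gamma(2+1/n)=1+\alpha$. Since $|\psi|\le1$, inequality (10) and Jensen's inequality on $I$ give

$$|\psi(z)|^2\le|\psi(z)|^{2\gamma}\le\big(e^7\kappa\varphi(z)\big)^{1+\alpha}\int_0^{2n+1}|b_{a(s)}(z)|^{-2\gamma}\,ds.$$

Finally, $|b_a(z)|\ge|z-a|/2$ implies $\int|b_a|^{-2\gamma}dm\lesssim1/(1-\gamma)=4n+2$. The required integral is therefore $O(n^2\kappa^{5/2})$. ∎

### B.5 Proof of Theorem 1

We use the following one-variable case of a published result.

**Division theorem (Skoda, 1972, Théorème 1).** *Let $f$ be a row of at least two holomorphic functions on $\mathbb D$, and let $\alpha>1$. If $\chi$ is holomorphic and $\int|\chi|^2|f|^{-2\alpha-2}dm<\infty$, then there is a holomorphic column $u$ with $fu=\chi$ and*

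$$\int|u|^2|f|^{-2\alpha}dm\le\frac{\alpha}{\alpha-1}\int|\chi|^2|f|^{-2\alpha-2}dm.$$

Define

$$K=\{y\in H^2(\mathbb C^p):\nu y\in\psi H^2\}^\perp.$$

The space in braces is closed and shift-invariant. It contains $\psi H^2(\mathbb C^p)$ and has codimension at most $2n$. Thus $K$ is a model space with real poles and dimension at most $2n$. It is computed by linear algebra from the interpolation conditions at the zeros of $\psi$.

The algorithm returns the admissible space $K+\overline K$, whose dimension is at most $4n_*$. For $p=1$, we have $K=\overline K$. It remains to bound $\|H-P_KH\|$.

Fix a unit vector $x\in\mathbb C^{n_u}$, and let $y=(H-P_KH)x$. By (M2), $y=\Theta Ex$ with $\deg E<T$, so $\sup|y|\le\sqrt T\|y\|$. Since $y\perp K$, we can write $\nu y=\psi\chi_0$ with $\chi_0\in H^2$. On the circle, $|\nu|=|f|\le\sqrt\kappa$. Hence $\sup|\chi_0|\le\sqrt{\kappa T}\|y\|$.

Apply the division theorem to $\chi=\psi\chi_0$. Lemma B.4 and $\varphi\le\kappa$ give a holomorphic $u$ with

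$$\nu Fu=\nu y,\qquad\int|u|^2dm\le\mathrm{poly}\cdot\|y\|^2.$$

The row $\nu$ never vanishes in $\mathbb D$. So $FW$ has rank $p-1$ everywhere, and its range is $\ker\nu$. Therefore $y-Fu=FWw$ for a holomorphic $w$. Put $\tilde u=u+Ww$, so that $y=F\tilde u$.

Bernstein's inequality gives $\|F'\|_{\rm op}\le T$. By Lemma B.2, $\sigma_{\min}(FW)\ge1/(2\kappa)$ on the annulus $1-h\le|z|<1$, where $h=1/(2\kappa^2T)$. On this annulus,

$$|\tilde u|\le|u|+2\kappa^2(|y|+|u|).$$

Monomials are orthogonal on the annulus, and each $z^t$ with $t<T$ has squared norm at least $h/4$ there. It follows that $\|\tilde u_{<T}\|\le\mathrm{poly}\cdot\|y\|$. Lemma B.1 now gives

$$\|y\|^2=\langle y,Hx\rangle\le\|\Gamma y\|\le\lambda\cdot\mathrm{poly}\cdot\|y\|.$$

Thus the map $x\mapsto Ex$ has operator norm at most $\mathrm{poly}\cdot\varepsilon$. Its rank is at most $d$, so $\|H-P_KH\|=\|E\|\le\mathrm{poly}\cdot\varepsilon$. Enlarging $K$ to $K+\overline K$ cannot increase the error.

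The vector $\omega$ and the function $u$ are used only in the analysis. Since $\ln(1/\varrho_0)\lesssim\ln(2d)+p\ln(2+\|H\|/\varepsilon)$, all computed objects have polynomial size. ∎

### B.6 Proof of Theorem 2

Start chain pursuit from the space of Theorem 1, or from $\{0\}$ if that algorithm aborts. Put $\Delta=\|H-P_KH\|^2-\varepsilon^2$, and stop once $\Delta\le\eta\varepsilon^2/2$. The remaining tolerance covers diagonalization.

Let $J=2048\,n_*\ell^2$. By (2) and (3), every step has gain per state at least $\Delta/J$. Lemma A.1 applies with $\tau=\eta\varepsilon^2/(2J)$. Since $\Delta\ge-\varepsilon^2$ throughout, the number of added states is at most

$$J\ln_+\frac{2\Delta_0}{\eta\varepsilon^2}+J+\frac{2J}\eta.$$

With probability at least $1/2$, the initial space has dimension at most $4n_*$ and $\Delta_0\le(2d)^{2c_0}\varepsilon^2$. This gives the order bound.

Each step replaces $\Delta$ by at most $(1-1/J)\Delta$, and always $\Delta_0\le\|H\|^2$. The number of steps is therefore polynomial. ∎

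## C. Proofs for statistical bounds

**The polar of the noise.** The standard net bound for sub-Gaussian matrices gives, for every $z\in\mathbb D$ and $k\ge1$,

$$\big(\mathbb E\|\Xi(z)\|_{\rm op}^{2k}\big)^{1/k}\lesssim s^2(n_y+n_u+k)\sum_{t<T}|z|^{2t}.$$

The mean of $|k_a|^2$ over any centered circle in $\mathbb D$ is at most one. Minkowski's inequality therefore yields

$$\big(\mathbb E\,\pi_a(\Xi)^k\big)^{1/k}\lesssim s^2\ell\,(n_y+n_u+k).$$

Take $k=\ln(|\mathcal G|/\delta)$, where $|\mathcal G|\lesssim\ell$. Markov's inequality, a union bound and (6) give $\ell\,\mathsf{Polar}(\Xi)\le\tau/8$ with probability at least $1-\delta$, provided $c_2$ is large enough. On this event, (1) implies

$$\|P_{K'}\Xi\|^2\le\frac\tau8\dim K'\qquad\text{for every admissible }K'.\tag{13}$$

**Proof of Theorem 3.** Let $K_*$ be admissible, of dimension at most $n$, and contain the columns of $G^*$. Put $J=2048\,n\ell^2$, and track

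$$\Delta=\|H-P_KH\|^2-\|H-G^*\|^2.$$

Every accepted step has gain per state at least $\max(\tau,\Delta/J)$. Initially, by (13),

$$\Delta_0\le\|P_{K_*}H\|^2\le3\big(\|G^*\|^2+\|Z\|^2+n\tau/8\big).$$

For the final space $K$, put $K^+=K+K_*$. Since $H-P_{K^+}H=(I-P_{K^+})(Z+\Xi)$, the final value of $\Delta$ satisfies

$$-\Delta\le\|P_{K^+}(Z+\Xi)\|^2\le2\|Z\|^2+(r+n)\tau/4.$$

Lemma A.1 gives $r\le J\Lambda+J+2\|Z\|^2/\tau+(r+n)/4$. This proves the order bound.

At termination, (3) gives $\mathsf{Polar}(E)\le2048\,\ell\tau$. By (4), $\|P_{K^+}H-P_KH\|^2\le J\tau$. The error bound follows from the decomposition

$$\hat G-G^*=(P_KH-P_{K^+}H)+P_{K^+}(Z+\Xi).$$

Finally, $\mathsf{Polar}(E)\ge\pi_0(E)\ge\|E\|^2/d$. Each accepted step therefore removes at least a fraction $1/(2048\,\ell d)$ of the squared error. No step is accepted once that error is below $\tau$, which bounds the cost. ∎

## D. Related works

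**Minimal-State Realization.** With unrestricted stable poles, optimal Hankel-norm reduction is classical (Adamjan et al., 1971; Glover, 1984), but it does not keep poles real. Baratchart et al. (2015) derive computable lower bounds for scalar $H^2$ approximation. Ghane and Hassibi (2026) prove that exact scalar $H_\infty$ approximation is NP-hard. We know of no published approximation guarantee for the McMillan degree of real-pole multivariable models.

**Convex and Nonconvex Relaxations.** Single-pole atomic norms go back to Shah et al. (2012). The pattern of either certifying a solution or enlarging it comes from Haeffele and Vidal (2017), and Tadipatri et al. (2025) apply it to real diagonal systems. Deflation by Blaschke–Potapov factors is used in adaptive Fourier decomposition (Alpay et al., 2017). Lemma A.1 is a standard greedy counting argument, as in Natarajan (1995).

**Analytic Tools.** Reduction to one channel is a familiar idea in exact pole placement (Heymann, 1968; Brasch and Pearson, 1970). Lemma B.2 is a quantitative counterpart that holds uniformly over the disc. The passage from a pointwise inequality to ideal membership is due to Skoda (1972); see Treil (2007) for the bounded version. Proposition 1 is related to Bernstein-type inequalities for rational functions in Besov spaces (Peller, 2003).

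**Statistical Analysis.** Sun et al. (2022) analyze Hankel nuclear norm regularization. Ostrovskii (2024) obtains near-minimax denoising of scalar linear recurrences without separation assumptions, using an estimator that need not have low order. Theorem 3 additionally controls the order and the pole locations of a multivariable estimate. We do not claim that its logarithmic factors are sharp.
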